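# Distances and mixing times in the space of marginal independence structures of Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the space of unconditional dependence graphs of Bayesian networks on $n$ nodes is connected. Deligeorgaki, Markham, Misra and Solus proved that the binomial moves of their MCMC method GrUES connect this space. We show that one family of binomial moves, which remove a node and reinsert it, connects the space with diameter exactly $n-1$ and joins any two nested graphs by a monotone path of at most $n-1$ steps. The associated Gibbs sampler reaches the uniform distribution in $(1+o(1))\,n\log n$ steps from the worst start, with cutoff. The original moves have linear diameter, but they lack the monotone property, and the fastest chain built from them has mixing time $2^{n/2+O(\log n)}$. Large moves are unavoidable: every chain that changes at most $(1/2-\delta)n$ edges per step is exponentially slow, and for typical starts the constant $1/2$ is sharp.

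## 1. Introduction

A directed acyclic graph (DAG) $\mathcal D$ on $[n]=\{1,\dots,n\}$ forces two variables to be marginally independent exactly when they have no common ancestor. Joining the pairs that do have one gives the *unconditional dependence graph* of $\mathcal D$. The DAGs sharing this graph form an *unconditional equivalence class* (UEC) [9], and the graph is called a *UEC-representative*. These graphs were studied by Pearl and Wermuth [12] and by Textor, Idelberger and Liśkiewicz [17], and earlier as bound graphs of posets [10]. We write $\mathbb U^n$ for the set of UEC-representatives on $[n]$.

To estimate such a graph by a local search or by MCMC, one needs moves that stay inside $\mathbb U^n$. Deligeorgaki, Markham, Misra and Solus [5] derived five kinds of moves from a toric ideal and further binomials, and built the method GrUES on them. It rests on the following connectivity theorem [5, Theorem 4.3.1]: *within-fiber, out-of-fiber-add, out-of-fiber-delete, merge and split moves connect $\mathbb U^n$.*

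That theorem states no bound on the length of a path or on the convergence of a chain. Its authors suggest that the space may have bottlenecks, and they propose a closer study of its connectivity. We know of no later quantitative version. Tagusari [16] studied edge operations on bound graphs and transformations between those that are split graphs. Mixing times have been studied for chains associated with Markov equivalence classes [2, 18], which have different state spaces.

In this paper we strengthen the connectivity theorem in three directions.

**Short and monotone paths.** In Section 2 we define the *reinsertion* of a node. Theorem 3.2.2 shows that $n-1$ reinsertions connect any two graphs in $\mathbb U^n$, that this number is optimal, and that the path can be taken monotone when one graph contains the other. The last statement is an analogue for UECs of Meek's conjecture, proved for DAGs by Chickering [3]. It fails for the original moves. Indeed, every set of moves with this property has $2^{n/2-O(\log n)}$ moves at some graph (Proposition 3.3.1). For the original moves we prove a linear bound on the diameter (Proposition 3.1.1).

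**Rapid mixing.** In Section 4 we analyze the Gibbs sampler that reinserts a random node. For a class of priors containing all those used in the experiments of [5], its mixing time is $\Theta(n\log n)$. For the uniform prior it is $(1+o(1))\,n\log n$ (Theorem 4.3.3).

**Bottlenecks.** In Section 5 we show that rapid mixing requires steps that change about $n/2$ edges (Theorem 5.1.2). We then determine the best mixing time attainable with the original moves, which is $2^{n/2+O(\log n)}$ for the uniform prior (Theorem 5.2.1).

## 2. Unconditional Dependence and Minimal Covers

In this section we describe UEC-representatives and the moves between them in terms of set covers.

### 2.1. Preliminaries

A *minimal cover* of a finite set $V$ is a family of subsets, called *blocks*, whose union is $V$ and each of which has a *private* node, meaning a node in no other block. Its graph joins two nodes when they share a block.

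**Proposition 2.1.1** ([5, Section 2.3]; see also [10, 17]). *Taking the graph of a cover is a bijection from the minimal covers of $[n]$ to $\mathbb U^n$. The number of blocks is the independence number $\alpha(\mathcal U)$ of the graph $\mathcal U$.*

We identify a cover with its graph and call either a *state*. Inclusion of states means inclusion of edge sets. The closed neighborhood of a private node is its block. Any other node has two nonadjacent neighbors, namely private nodes of two of its blocks. Thus the private nodes are exactly the simplicial nodes.

The *multiplicity* $d(u)$ is the number of blocks containing $u$. The *private part* of a block is its set of private nodes. A node is *lone* if it is the only private node of a block. A *source set* consists of one private node from each block, and the *least* source set takes the smallest one from each.

Given a source set $\{s_1,\dots,s_k\}$, let $A_i$ be the block of $s_i$ with $s_i$ omitted. In [5] the state is then written as the monomial $x_{s_1|A_1}\cdots x_{s_k|A_k}$. The *original moves*, which may use any source set, are the following.

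- A *within-fiber* move transfers a subset of $A_j\setminus A_i$ from $A_j$ to $A_i$.
- An *add* puts a node of $A_j\setminus A_i$ into $A_i$ as well. A *delete* is the inverse.
- When $A_i=A_j$ with $i\ne j$, a *merge* replaces the two blocks by $A_i\cup\{s_i,s_j\}$. A *split* is the inverse.

Throughout, $n\ge2$ and $m=n-1$. For a Markov chain $P$ with stationary distribution $\pi$, the mixing time $t_{\rm mix}(\varepsilon)$ is the least $t$ with $\max_x\|P^t(x,\cdot)-\pi\|\le\varepsilon$, where the norm is total variation. We put $t_{\rm mix}=t_{\rm mix}(1/4)$. Logarithms are natural unless a base is shown.

### 2.2. Removing and reinserting a node

**Definition 2.2.1.** Let $v$ be a node of a state $\mathcal U$. If $v$ is lone, $\mathcal U\setminus v$ is obtained by discarding its block. Otherwise it is obtained by erasing $v$ from all blocks. Two distinct states differ by a *reinsertion* of $v$ if $\mathcal U\setminus v=\mathcal U'\setminus v$.

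In both cases every remaining node is covered and every remaining block keeps a private node. So $\mathcal U\setminus v$ is a minimal cover of $[n]\setminus\{v\}$.

**Lemma 2.2.2.** *Let $\mathcal W$ be a minimal cover of $[n]\setminus\{v\}$ whose private parts have sizes $p_1,\dots,p_j$. The states $\mathcal U$ with $\mathcal U\setminus v=\mathcal W$ are exactly the following:*

1. *the $2^j-1$* joins*, in which $v$ is added to a nonempty set of blocks;*
2. *the* openings*, in which a new block $A\cup\{v\}$ is created, where $A\subseteq[n]\setminus\{v\}$ contains no entire private part of $\mathcal W$.*

*If $\mathcal W$ has $a$ lone nodes, the number of openings is*
$$B(\mathcal W)=2^{m-\sum_i p_i}\prod_i(2^{p_i}-1)\ \ge\ 2^{m-j}(3/2)^{j-a}.\tag{1}$$

*Proof.* If $v$ is not lone in $\mathcal U$, then $\mathcal U$ is a join. Conversely, a join preserves all private nodes of $\mathcal W$, so it is a minimal cover in which $v$ is not lone.

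If $v$ is lone, then $\mathcal U$ consists of $\mathcal W$ and one block $A\cup\{v\}$. Such a family is minimal exactly when each old block has a private node outside $A$. In that case $v$ is lone, since $\mathcal W$ covers $A$. The inequality follows from $2^p-1\ge\frac32\,2^{p-1}$ for $p\ge2$. ∎

Adds, deletes and within-fiber transfers of one node exchange two joins. Exchanging a join and an opening corresponds to a binomial
$$\prod_{i\in I}x_{s_i|A_i\cup\{v\}}\ -\ x_{v|A}\prod_{i\in I}x_{s_i|A_i}.$$
Merge and split are the case $I=\{i\}$, $A=A_i$.

**Example 2.2.3.** Let $\mathcal U$ have blocks $\{a,x,z\}$, $\{b,y,z\}$ and $\{c,x,y\}$. Remove $z$ and open the block $\{x,y,z\}$. The result $\mathcal U'$ is $\mathcal U$ without the edges $az$ and $bz$. It has one more block than $\mathcal U$, and $\mathcal U$ admits no split, so this is not an original move.

If only $az$ is deleted, then $x,y,z$ are not simplicial, and $y$ is the only common neighbor of $x$ and $z$. No block could then contain the edge $xz$. By symmetry, no state lies strictly between $\mathcal U'$ and $\mathcal U$. After adding isolated nodes, we see that for every $n\ge6$ there are nested states with no monotone path of original moves between them.

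## 3. Distances in the Space of UECs

We first bound distances under the original moves and then turn to reinsertions. Along a sequence of moves, a block keeps its name while it gains and loses nodes.

### 3.1. The diameter under the original moves

**Proposition 3.1.1.** *For $n\ge3$, the diameter of $\mathbb U^n$ under the original moves lies between $n-1$ and $8n-12$.*

*Proof.* A move changes $\alpha$ by at most one, so the complete and empty graphs are at distance at least $n-1$.

Take a state with $k\ge2$ blocks. For $i=2,\dots,k$, transfer $A_i\setminus A_1$ to $A_1$. Now $A_1$ contains all non-sources. Empty $A_2$ by at most $n-k$ deletes. For each $i\ge3$ in turn, make three moves:

1. transfer $A_1\setminus A_i$ to $A_2$;
2. merge blocks $1$ and $i$, keeping $s_1$ as source;
3. transfer $A_2$ back to $A_1$.

Afterwards $A_1$ again contains all non-sources and $A_2$ is empty. After at most $(n-1)+3(n-2)=4n-7$ moves, the blocks are $\{x\}$ and $[n]\setminus\{x\}$ for some $x$. The complete graph reaches such a state by one split and $n-2$ deletes.

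To pass from the state with singleton $\{x\}$ to the one with singleton $\{y\}$, transfer $y$ to the block of $x$, take $y$ as its source, and transfer $x$ out. The total is at most $2(4n-7)+2$. ∎

### 3.2. Connecting the space by reinsertions

Fix a target state $\mathcal U'$ with source set $T$, and let $D_t$ be the block of $t\in T$. Fix also a node $s$. Call a state *prepared* if the nodes $t\in T$ are private in distinct blocks $C_t$, and the blocks containing $s$ are exactly the $C_t$ with $s\in D_t$.

**Lemma 3.2.1.** *From a prepared state $\mathcal W$ one can reach $\mathcal U'$ by reinserting each node outside $T\cup\{s\}$ at most once. If $\mathcal U'\subseteq\mathcal W$, these moves only delete edges.*

*Proof.* Remove each $v\notin T\cup\{s\}$ in turn, and let it join the blocks $C_t$ with $v\in D_t$. No $C_t$ is discarded, because $t$ remains private in it. At the end, every node $v$ lies in exactly the blocks $C_t$ with $v\in D_t$. Hence $C_t=D_t$, and no other block remains.

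If $\mathcal U'\subseteq\mathcal W$, comparing the closed neighborhoods of $t$ gives $D_t\subseteq C_t$ at the start. Each node then joins only blocks to which it already belonged. ∎

**Theorem 3.2.2.** *Let $\mathcal U,\mathcal U'\in\mathbb U^n$.*

1. *There is a path of at most $n-1$ reinsertions from $\mathcal U$ to $\mathcal U'$ in which no node is reinserted twice.*
2. *If $\mathcal U'\subseteq\mathcal U$, such a path can be chosen so that each state is a subgraph of the preceding one.*

*The bound $n-1$ is attained in both statements.*

*Proof.* Choose a private node $s$ of $\mathcal U$ and a node $t_0\in T$ with $s\in D_{t_0}$. No other node of $T$ equals $s$. Let $C_{t_0}$ be the block of $s$ in $\mathcal U$. By Lemma 3.2.1, it suffices to reach a prepared state by reinserting each node of $T\setminus\{s\}$ at most once.

If $t_0\ne s$, begin by removing $t_0$ and letting it join $C_{t_0}$ alone. Now both $s$ and $t_0$ are private in $C_{t_0}$.

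For (1), remove each remaining $t\in T$ in turn and open the block $C_t=D_t\cap\{s,t\}$. Nodes of $T$ treated earlier stay private in their blocks. The opening is allowed: if $s\in D_t$, then $s\neq t_0$ and $s$ lies in a block with private node $t_0$, so $\{s\}$ is not a private part. The final state is prepared.

For (2), the clique $D_{t_0}$ of $\mathcal U$ contains $s$, so $D_{t_0}\subseteq C_{t_0}$. Thus the first move only deletes edges at $t_0$, and keeps those of $\mathcal U'$. We treat the remaining nodes of $T$ while maintaining three properties of the current state $\mathcal W$:

- $\mathcal U'\subseteq\mathcal W$;
- the treated nodes $t$ are private in distinct blocks $C_t$;
- every block containing $s$ is a block $C_t$ with $t$ treated and $s\in D_t$.

Let $t$ be the next node. There are three cases.

*(a) The node $t$ is lone.* Make no move, and let $C_t$ be its block.

*(b) The node $t$ is not lone, and $D_t$ contains the private part of a block $C$ of $\mathcal W\setminus t$.* A node $p$ of this private part is also private in $\mathcal W$. Since $D_t$ is a clique of $\mathcal W$ containing $p$ and $t$, the block of $p$ in $\mathcal W$ is $C\cup\{t\}$ and contains $D_t$. Remove $t$, let it join $C$ alone, and call this block $C_t$. It was not assigned earlier, because $D_t$ contains no other node of $T$.

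*(c) Neither case applies.* Remove $t$ and open the block $C_t=D_t$, as Lemma 2.2.2 permits. This block contains no other node of $T$.

In (b) and (c), the block $C_t$ is a clique of $\mathcal W$ containing $D_t$, and no block is discarded. So no edge is created, only edges at $t$ can disappear, and the edges of $\mathcal U'$ survive. The three properties therefore persist. At the end $D_t\subseteq C_t$ for all $t$, so the state is prepared.

Finally, a reinsertion changes $\alpha$ by at most one. Hence $n-1$ moves are needed from the complete graph to the empty graph. ∎

As in [3], monotone connectivity rules out false local optima in a backward search.

**Corollary 3.2.3.** *Let $\mathcal U^*\in\mathbb U^n$. Suppose a score ranks every state containing $\mathcal U^*$ above every state that does not, and ranks $\mathcal W'$ above $\mathcal W$ whenever $\mathcal U^*\subseteq\mathcal W'\subsetneq\mathcal W$. Then every maximal sequence of score-increasing reinsertions from the complete graph ends at $\mathcal U^*$.*

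*Proof.* Every state in the sequence contains $\mathcal U^*$. If the containment is strict, Theorem 3.2.2(2) supplies a further move. ∎

### 3.3. The number of moves needed for monotone paths

A state has exponentially many reinsertions. The next result shows that no small set of moves can replace them in Theorem 3.2.2(2).

**Proposition 3.3.1.** *Some $\mathcal U\in\mathbb U^n$ covers at least $2^{n/2-O(\log n)}$ states in the inclusion order. Any set of moves that joins all nested pairs by monotone paths has at least this many moves at $\mathcal U$.*

*Proof.* Let $X=\{x_1,\dots,x_q\}$ and $Y=\{y_1,\dots,y_q\}$, with $q\ge2$. For $J\subseteq[q]$ put $L_J=\{x_i:i\in J\}\cup\{y_i:i\notin J\}$. Let $J_1,\dots,J_\ell$, with $\ell=2\lceil\log_2q\rceil$, be the subsets of $[q]$ obtained by prescribing one binary digit of $i-1$. Let $\mathcal U$ have the blocks
$$X\cup\{a,z\},\qquad Y\cup\{b,z\},\qquad L_{J_h}\cup\{c_h\}\quad(1\le h\le\ell).$$
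Its private nodes are $a$, $b$ and the $c_h$. The nodes $x_i$ and $y_j$ are adjacent exactly when $i\ne j$. So $L_J\cup\{z\}$ is a maximal clique whenever $\emptyset\ne J\ne[q]$. Removing $z$ and opening this block gives a state $\mathcal U_J\subsetneq\mathcal U$ that differs from $\mathcal U$ only in edges at $z$.

Suppose a state $\mathcal W$ satisfies $\mathcal U_J\subsetneq\mathcal W\subseteq\mathcal U$. By maximality of the clique, $z$ is not simplicial in $\mathcal W$. Neither is any node of $X\cup Y$, since it is adjacent to some $c_h$ and to one of $a,b$. Hence the block of $\mathcal W$ containing an edge from $z$ to $L_J\cap X$ must have private node $a$. It follows that $z$ is adjacent to all of $X\cup\{a\}$. Likewise it is adjacent to all of $Y\cup\{b\}$, so $\mathcal W=\mathcal U$.

Thus $\mathcal U$ covers at least $2^q-2$ states and has $2q+\ell+3$ nodes. Take $q$ as large as possible and add isolated nodes. ∎

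## 4. The Reinsertion Sampler

We now choose reinsertions at random. After describing typical states, we show that the chain becomes sufficiently typical in linear time. From then on it can be compared with a simpler chain on bipartite graphs.

### 4.1. Priors and typical states

Let $w_0,\dots,w_n$ be positive weights, let $\rho_j=w_{j+1}/w_j$, and consider the prior $\pi(\mathcal U)\propto w_{\alpha(\mathcal U)}$.

**Definition 4.1.1.** For $\kappa\ge1$, the prior is *$\kappa$-moderate* if $\rho_j\ge1/\kappa$ for $j\le2n/3$ and $\rho_j\le\kappa$ for $j\ge n/3$.

**Example 4.1.2.** The uniform prior is $1$-moderate. The prior $\Delta_s^p$ of [5, Section 6.1], with $w_0=w_1$, has $\rho_j=(1+1/j)^p$ for $1\le j<s$ and $\rho_j=(1+1/(n-j))^{-p}$ for $j\ge s$. It is $e^3$-moderate for every $s$ and every $0\le p\le n$. The experiments in [5] use the uniform prior and $\Delta_s^n$.

From now on $\kappa$ is fixed, $\pi$ is $\kappa$-moderate, and $n$ is sufficiently large. The positive constants $c,C$ and all asymptotic estimates depend only on $\kappa$ and on other parameters declared fixed.

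**Definition 4.1.3.** A step of the *reinsertion sampler* from $\mathcal U$ chooses $v\in[n]$ uniformly and forms $\mathcal W=\mathcal U\setminus v$, with $j$ blocks. It then selects a join or an opening with probability proportional to its weight. Each join has weight $w_j$ and each opening has weight $w_{j+1}$.

This is a Gibbs sampler, so it is reversible for $\pi$. It is modeled on the familiar sampler for partitions that moves an item to an old or a new cluster [11]. A step rewrites a bounded number of rows and columns of the incidence matrix, and (1) gives the total weight of the openings. It can therefore be carried out in $O(n)$ expected arithmetic operations.

The next comparison draws on the relation between minimal covers, split graphs and bipartite graphs [4, 13], and on the counting of split graphs in [1]. Let $\mathbb B^n$ be the set of pairs $(S,H)$, where $S\subseteq[n]$ and $H$ is a bipartite graph between $S$ and its complement. Let $\mu(S,H)\propto w_{|S|}$ be a probability distribution on $\mathbb B^n$.

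We embed $\mathbb U^n$ in $\mathbb B^n$ by recording the least source set and the edges incident to it. Then $\pi=\mu(\,\cdot\mid\mathbb U^n)$. Call a pair *regular* if every node outside $S$ has at least three neighbors in $H$. Every regular pair is a state, and $S$ is its only source set.

**Lemma 4.1.4.** *We have $\mathbb E_\mu 2^{||S|-n/2|}\le C$. The probabilities of being irregular under $\mu$ and under $\pi$, and the distance $\|\mu-\pi\|$, are all at most $Cn^32^{-n/2}$.*

*Proof.* The probabilities $\mu_k=\mu(|S|=k)\propto w_k\binom nk2^{k(n-k)}$ satisfy
$$\frac{\mu_{k+1}}{\mu_k}=\rho_k\,\frac{n-k}{k+1}\,2^{m-2k}.$$
This is at least $2^{m-2k}/\kappa$ for $k\le m/2$ and at most $\kappa2^{m-2k}$ for $k\ge m/2$. Outside a window of bounded width, $\mu_k$ therefore drops by a factor of at least $4$ with each step away from $n/2$. This proves the first claim.

Given $|S|=k$, a node outside $S$ has at most two neighbors with probability at most $n^22^{-k}$. So $\mu(\text{irregular})\le n^3\,\mathbb E_\mu2^{-|S|}\le Cn^32^{-n/2}$. The other bounds follow because $\mathbb U^n$ contains all regular pairs. ∎

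### 4.2. Reaching regular states

Let $(\mathcal U_t)$ be the sampler from an arbitrary start. Let $F_t$ count the openings among its first $t$ steps, and put $\tau=60n$.

**Lemma 4.2.1.** *We have $\mathbb P(F_\tau<n)\le e^{-cn}$.*

*Proof.* We claim that from any state, a step chooses a lone node or makes an opening with probability at least $1/10$. This is clear if at least $n/10$ nodes are lone.

Otherwise, with probability at least $9/10$ the chosen node $v$ is not lone. Then $\mathcal W=\mathcal U\setminus v$ has $a\le n/10+1$ lone nodes. Counting private nodes gives $j\le(m+a)/2\le2n/3$. By (1),
$$\frac{B(\mathcal W)}{2^j}\ge2^m(3/8)^j(2/3)^a\ge(3/2)^{m/2}6^{-a/2}\ge\kappa,$$
where the last step uses $6^{1/10}<3/2$. An opening now has probability at least $1/2$, and the claim follows.

Let $L$ count the choices of a lone node up to time $\tau$. Then $F_\tau+L$ stochastically dominates a binomial variable of mean $6n$. So $F_\tau+L\ge3n$ except with probability $e^{-cn}$. Also $F_\tau-L=\alpha(\mathcal U_\tau)-\alpha(\mathcal U_0)\ge-n$. Adding the two inequalities gives $F_\tau\ge n$. ∎

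**Lemma 4.2.2.** *For every $t\ge\tau$, the state $\mathcal U_t$ is irregular with probability at most $e^{-cn}$.*

*Proof.* By the Markov property we may take $t=\tau$. For $0<\theta<1$ and any minimal cover, define
$$\Phi_\theta=\sum_u\theta^{d(u)}-\theta\alpha=\sum_{u\notin S}\theta^{d(u)},$$
where $S$ is any source set. We follow this quantity through one step.

*Removal.* Removing a node that is not lone decreases $\Phi_\theta$. Removing a lone node lowers by one the multiplicity of every other node in its block. A given $u\notin S$ is affected in this way with probability at most $d(u)/n$. Hence
$$\mathbb E\,\Phi_\theta(\mathcal U\setminus v)\le\sum_{u\notin S}\Big(\theta^{d(u)}+\frac{d(u)}n(1-\theta)\theta^{d(u)-1}\Big)\le\Phi_{\theta+(1-\theta)/n}(\mathcal U).\tag{2}$$

*Opening.* Condition on $\mathcal W=\mathcal U\setminus v$ and on an opening, with new block $A\cup\{v\}$. Each nonprivate node of $\mathcal W$ lies in $A$ with probability $1/2$. A private part $P$ of size $p$ contributes $(p-1)\theta$ to $\Phi_\theta(\mathcal W)$, and this contribution falls by $\theta(1-\theta)|A\cap P|$. The set $A\cap P$ is a uniform proper subset of $P$, so its mean size is $p(2^{p-1}-1)/(2^p-1)\ge(p-1)/2$. The new value of $\Phi_\theta$ therefore has mean at most
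$$\tfrac{1+\theta}2\,\Phi_\theta(\mathcal W).\tag{3}$$

*Join.* Joining $i$ blocks adds $\theta^i$ to $\Phi_\theta(\mathcal W)$. Given $\mathcal W$, the expected amount added by joins is at most
$$\frac{(1+\theta)^j}{2^j-1+\rho_j2^{m-j}}\le2\kappa\Big(\frac{1+\theta}2\Big)^{m/2}.\tag{4}$$
To see the inequality, bound the denominator below by $2^{j-1}$ if $j\ge m/2$, and by $2^{m-j}/\kappa$ otherwise.

Now set $\theta_t=1-\frac12(1-1/n)^{\tau-t}$ for $0\le t\le\tau$. Then $\theta_t=\theta_{t+1}+(1-\theta_{t+1})/n$, and $(1+\theta_t)/2\le\gamma:=1-4^{-61}$. Put
$$Y_t=\gamma^{\max(n-F_t,\,0)}\,\Phi_{\theta_t}(\mathcal U_t).$$
The prefactor is at most $1$. A join leaves it unchanged, and an opening multiplies it by at most $1/\gamma$. Applying (2)–(4) with $\theta=\theta_{t+1}$ gives $\mathbb EY_{t+1}\le\mathbb EY_t+2\kappa\gamma^{m/2}$. Consequently
$$\mathbb EY_\tau\le n\gamma^n+2\kappa\tau\gamma^{m/2}.$$
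If $F_\tau\ge n$ and $\mathcal U_\tau$ is irregular, then $Y_\tau=\Phi_{1/2}(\mathcal U_\tau)\ge1/4$. Markov's inequality and Lemma 4.2.1 finish the proof. ∎

### 4.3. The mixing time and cutoff

The *free chain* on $\mathbb B^n$ chooses a uniform node $v$ and resamples its side and its edges from $\mu$, given everything else. If $j=|S\setminus\{v\}|$, it places $v$ in $S$ with probability
$$q_j=\frac{\rho_j2^{m-j}}{2^j+\rho_j2^{m-j}},$$
and gives $v$ a uniform set of neighbors on the other side.

**Lemma 4.3.1.** *Start the sampler and the free chain from the same distribution. The laws of their trajectories up to time $t$ are at distance at most*
$$\mathbb P(\text{one of }\mathcal U_0,\dots,\mathcal U_t\text{ is irregular})+t\kappa2^{-m/2}.$$

*Proof.* If $\mathcal U=(S,H)$ is regular, the private nodes of $\mathcal U\setminus v$ are exactly those of $S\setminus\{v\}$. By Lemma 2.2.2, the two chains have the same choices with the same weights, except that the free chain may leave $v$ isolated outside $S$. That choice has probability $(2^j+\rho_j2^{m-j})^{-1}\le\kappa2^{-m/2}$. When the sampler's outcome is regular, it is the same element of $\mathbb B^n$ as the free chain's outcome. So each trajectory of regular states is at least $(1-\kappa2^{-m/2})^t$ times as likely for the free chain as for the sampler. ∎

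The set $S_t$ in the free chain follows a mean-field Glauber dynamics. As in [7], we treat its size first. For its position we use harmonic analysis on subsets, following the approach of Diaconis and Shahshahani [6].

We need the following standard fact (see [15]). The real functions on $k$-subsets of $[n]$ decompose orthogonally into permutation-invariant spaces $V_{k,i}$ of dimension $\binom ni-\binom n{i-1}$, for $0\le i\le\min(k,n-k)$. The space $V_{k,0}$ consists of the constants, and we set $V_{k,i}=0$ for other $i$. The operator $(\mathsf Uf)(R)=\sum_{x\in R}f(R\setminus\{x\})$ maps $V_{k,i}$ to $V_{k+1,i}$, and its transpose maps $V_{k+1,i}$ to $V_{k,i}$. Both multiply squared Euclidean norms by $(k+1-i)(n-k-i)$.

**Lemma 4.3.2.** *Fix $\beta>\kappa+1/2$, or $\beta>1$ if all weights are equal. After $\lceil\beta n\log n\rceil$ steps, the free chain is within $o(1)$ of $\mu$, uniformly over its start.*

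*Proof.* Put $t=\lceil\beta n\log n\rceil$. The size $k_t=|S_t|$ is a Markov chain. From $k$ it rises with probability $(1-k/n)q_k$ and falls with probability $(k/n)(1-q_{k-1})$.

*The size mixes.* Outside a window of bounded width around $n/2$, a step toward $n/2$ has probability at least $1/3$ and a step away has probability at most $1/24$. So $g(k)=2^{|k-n/2|}$ satisfies $\mathbb E[g(k_{i+1})\mid k_i]\le\frac78g(k_i)+C$. As $(7/8)^4\sqrt2<1$, the mean of $g(k_{4n})$ is bounded for all starts.

Thus $k_{4n}$ is within a bounded distance of $n/2$ with probability at least $1/2$. In that range, rising, falling and holding all have probability bounded below. So there is a time $t_1=4n+O(1)$ with $\mathbb P(k_{t_1}=\lfloor n/2\rfloor)\ge c$ from every start. The law of $k_t$ is then within $(1-c)^{\lfloor t/t_1\rfloor}=o(1)$ of its stationary law.

*The size changes often.* Moderation gives $1-q_{k-1}\ge1/(1+2\kappa)$ for $k\ge n/2$, and $q_k\ge1/(1+2\kappa)$ for $k\le n/2$. So every step changes the size with probability at least $\varphi=1/(4\kappa+2)$.

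For equal weights, put $x=2^{2k-n}$. Then $1-q_{k-1}=x/(x+2)$ and $q_k=1/(1+2x)$, and
$$\frac x{x+2}+\frac1{1+2x}=1-\frac{3x}{2x^2+5x+2}\ge\frac23.$$
The larger of the two terms receives the larger of the weights $k/n$ and $1-k/n$. So we may take $\varphi=1/3$.

In either case $4\beta\varphi>1$. Hence, for some fixed $\eta>0$, the number $M$ of size changes by time $t$ satisfies $4M\ge(1+\eta)(n+1)\log n$ with probability $1-o(1)$.

*The set mixes.* Condition on the whole sequence of sizes. Each rise adds a uniform nonmember, and each fall removes a uniform member. Consider the density of the current set relative to the uniform law on sets of its size, with norms taken in that law. By transitivity, the component of the initial density in $V_{k_0,i}$ has squared norm $\dim V_{k_0,i}\le\binom ni$.

A rise from $k$ to $k+1$ acts on densities as $\mathsf U/(k+1)$, and the reverse fall acts as $\mathsf U^\top/(n-k)$. Either multiplies the squared norm of component $i$ by
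$$\Big(1-\frac i{k+1}\Big)\Big(1-\frac i{n-k}\Big)\le e^{-4i/(n+1)}.$$
On the event above, the conditional $\chi^2$-distance of $S_t$ from a uniform $k_t$-set is therefore at most
$$\sum_{i\ge1}\binom nie^{-4iM/(n+1)}\le\exp(n^{-\eta})-1=o(1).$$
Together with the first step, this shows that $S_t$ is within $o(1)$ of its stationary law.

*The edges mix.* Run a second copy with the same $S_0$, a uniform initial bipartite graph, and the same random choices. In that copy $H_t$ is uniform given $S_t$, so its law is within $o(1)$ of $\mu$. The copies agree once every node has been chosen. This fails by time $t$ with probability at most $ne^{-t/n}=o(1)$. ∎

**Theorem 4.3.3.** *Fix $\kappa\ge1$ and $0<\varepsilon<1$. For large $n$ and every $\kappa$-moderate prior, the reinsertion sampler satisfies*
$$(1-o(1))\,n\log n\le t_{\rm mix}(\varepsilon)\le(\kappa+1)\,n\log n.$$
*For the uniform prior, $t_{\rm mix}(\varepsilon)=(1+o(1))\,n\log n$, so the sampler has cutoff.*

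*Proof.* By Lemma 4.2.2, the sampler is regular at all times from $\tau$ to $\tau+n^2$ with probability $1-o(1)$. Apply Lemma 4.3.1 from time $\tau$. The upper bounds then follow from Lemmas 4.3.2 and 4.1.4.

For the lower bound, fix $0<\delta<1$, and let $t=\lfloor(1-\delta)n\log n\rfloor$ and $r=\lceil3\log_2n\rceil$. For $x=(S,H)$, let $E_x$ be the set of pairs that agree with $x$, in sides and edges, on some set consisting of $r$ nodes of $S$ and $r$ nodes outside $S$. Then $\mu(E_x)\le n^{2r}2^{-r^2}=o(1)$. So $\pi(E_x)=o(1)$ uniformly in $x$.

Draw the start $x$ from $\pi$. With probability $1-o(1)$, both of its sides have at least $n/3$ nodes. On each such side, the number of nodes not chosen by time $t$ has mean at least $n^\delta/4$ and variance at most its mean. So the free chain lies in $E_x$ at time $t$ with probability $1-o(1)$. By stationarity and Lemmas 4.1.4 and 4.3.1, the same holds for the sampler. Some start therefore has distance $1-o(1)$ from $\pi$ at time $t$. ∎

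## 5. Bottlenecks in the Space of UECs

We now compare reinsertions with other moves. The obstruction to rapid mixing is the difficulty of changing the source set of a typical state.

### 5.1. A threshold for the size of a move

**Lemma 5.1.1.** *Let $P$ be any Markov chain with stationary distribution $\pi$, and let $\mathcal T$ be a set of regular states with $\pi(\mathcal T)\ge1-\eta$. Suppose every step of $P$ between two states of $\mathcal T$ preserves the source set. Then*
$$\sum_x\pi(x)\,\|P^t(x,\cdot)-\pi\|\ge1-(t+1)\eta-o(1).$$

*Proof.* The stationary chain stays in $\mathcal T$ up to time $t$ with probability at least $1-(t+1)\eta$, and then it keeps its source set. On the other hand, any given set is the least source set with $\pi$-probability $o(1)$. This follows from Lemma 4.1.4 and the invariance of $\mu$ under permutations. ∎

**Theorem 5.1.2.** *Fix $0<\delta<1/2$, and let $\pi$ be $\kappa$-moderate.*

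1. *Every chain with stationary distribution $\pi$ that changes at most $(1/2-\delta)n$ edges per step has $t_{\rm mix}\ge e^{cn}$. At time $\lfloor e^{cn}\rfloor$ it is still at distance $1-o(1)$ from $\pi$, for a set of starts of $\pi$-probability $1-o(1)$.*
2. *Some chain with stationary distribution $\pi$ changes at most $(1/2+\delta)n$ edges per step and is within $o(1)$ of $\pi$ after $O(n\log n)$ steps, for a set of starts of $\pi$-probability $1-o(1)$.*

*Proof.* Let $\mathcal T$ consist of the regular pairs satisfying three conditions:

- $|S|$ is within $\delta n/4$ of $n/2$;
- every degree in $H$ is within $\delta n/4$ of $n/4$;
- any two nodes outside $S$ have a common neighbor in $H$.

Under $\mu$ and given $S$, two specified nodes outside $S$ lack a common neighbor with probability $(3/4)^{|S|}$. With Lemma 4.1.4 and Chernoff's bound, this gives $\pi(\mathcal T)\ge1-e^{-2cn}$ for some $c>0$.

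In a state of $\mathcal T$, the non-sources form a clique. A source has degree within $\delta n/4$ of $n/4$, and a non-source has degree within $\delta n/2$ of $3n/4-1$. So two states of $\mathcal T$ with different source sets differ in more than $(1/2-\delta)n$ edges. Lemma 5.1.1 gives (1).

For (2), consider a reinsertion of $v$ between two states of $\mathcal T$. By regularity their pairs $(S,H)$ agree away from $v$. Since the non-sources form a clique in both, only edges at $v$ change. If $v$ keeps its side, at most $(1/2+\delta/4)n$ edges change. If it switches sides, its neighborhood as a source is contained in its neighborhood as a non-source. The degree bounds then show that at most $(1/2+\delta)n$ edges change.

Now let the reinsertion sampler reject all steps that change more edges than this. The resulting chain is still reversible for $\pi$. From a stationary start, it rejects nothing in $n^2$ steps with probability $1-o(1)$. Markov's inequality and Theorem 4.3.3 give (2). ∎

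### 5.2. The mixing time under the original moves

**Theorem 5.2.1.**

1. *Let $\pi$ be $\kappa$-moderate. Every chain with stationary distribution $\pi$ that either holds or makes an original move at each step has $t_{\rm mix}\ge c\,n^{-3}2^{n/2}$.*
2. *Fix $b>0$. Every symmetric chain on $\mathbb U^n$ that holds with probability at least $1/2$, and makes each available add, delete, merge and split with probability at least $n^{-b}$, has $t_{\rm mix}\le n^{O(1)}2^{n/2}$.*

*In particular, the least mixing time attainable with the original moves for the uniform prior is $2^{n/2+O(\log n)}$.*

A state has only polynomially many adds, deletes, merges and splits, so chains covered by both parts exist. One is the lazy Metropolis–Hastings chain with the default proposals of GrUES, the uniform prior and a constant likelihood.

*Proof.* A split starts from, and a merge ends at, a state with two private nodes in one block. Such a state is irregular. The other original moves preserve a source set. So (1) follows from Lemmas 4.1.4 and 5.1.1, with $\mathcal T$ the set of all regular states.

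For (2) we use the flow method of Sinclair [14]. Write $N=|\mathbb U^n|$, and let $\lesssim$ denote inequality up to a factor polynomial in $n$. We will construct a random path of adds, deletes, merges and splits with these properties:

- its start $\mathcal U$ is uniform, and its end $\mathcal Z$ is independent of $\mathcal U$;
- its length is bounded by a polynomial in $n$;
- it visits each state with probability $\lesssim2^{n/2}/N$.

Given such a path, the Cauchy–Schwarz inequality yields, for every function $f$,
$$\operatorname{Var}f\le\mathbb E\big(f(\mathcal U)-f(\mathcal Z)\big)^2\lesssim\frac{2^{n/2}}N\sum_{x\sim y}\big(f(x)-f(y)\big)^2,$$
where $x\sim y$ ranges over these moves. So the spectral gap $\lambda$ satisfies $1/\lambda\lesssim2^{n/2}$. For a lazy symmetric chain, $t_{\rm mix}\le\lceil\lambda^{-1}\log(4N)\rceil$ [8, Chapter 12]. Since $\log N\le n^2$, statement (2) follows. It remains to build the path.

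*Segments.* For an $r$-set $S$, let $\Omega_S$ be the set of states having $S$ as a source set. Such a state is an array of nonempty *rows* $I_u\subseteq S$, for $u\notin S$, listing the sources adjacent to $u$. Thus $|\Omega_S|=\omega_r:=(2^r-1)^{n-r}$. Changing one element of a row while keeping it nonempty is an add or a delete.

The *segment* from $Y$ to $Z$ in $\Omega_S$ corrects the rows in increasing order. In each row it first inserts the least element of the target row, if absent, and then corrects the other elements in increasing order.

At most $2n^3\omega_r$ ordered pairs $(Y,Z)$ have a segment through a given state $X$. Indeed, $\omega_r$ pairs have $Y=X$. For the others, specify the current row, the inserted element and the current position, in at most $(n-r)r^2$ ways. There remain $2^r-1$ possibilities for each other row and at most $2^r$ for the current row.

Call a nonempty row *admissible* if $r\le\sqrt n$ or if it has at least two elements. For large $n$, at least half of the arrays with at most $n$ rows have all rows admissible.

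*Bridges.* Let $R$ be a $q$-set with $q\ge1$, let $u\notin R$, and let $a=\min R$. Set $I_u=\{a\}$ and choose the other $n-q-1$ rows independently and uniformly among the admissible rows. In this state of $\Omega_R$, both $a$ and $u$ are private in one block. Splitting them gives a state of $\Omega_{R\cup\{u\}}$. We call this pair of states a *bridge*. Its law is uniform on at least $\frac12(2^q-1)^{n-q-1}$ values. Given $R$ and $u$, either end determines the other.

*The sequence of source sets.* Let $h=\lfloor n/2\rfloor$, let $S_0$ be the least source set of $\mathcal U$, and let $S^*$ be an independent uniform $h$-set. Add or remove uniform elements, one at a time, until the size is $h$. Then alternately add a uniform missing element of $S^*$ and remove a uniform element not in $S^*$. This produces $S_0,\dots,S_\ell=S^*$ with $\ell\le2n$. We claim that for each $i$ and each $r$-set $S$,
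$$\mathbb P(i\le\ell,\ S_i=S)\lesssim\omega_r/N.\tag{5}$$

The law of $S_0$ is bounded by the permutation-invariant measure $R\mapsto\omega_{|R|}/N$, and the rule for the sequence commutes with permutations. So the left side of (5) is at most
$$\frac1{\binom nrN}\sum_k\binom nk\omega_k,$$
where the sum runs over the initial sizes $k$ from which size $r$ can occur.

If $r<h$, these sizes satisfy $k\le r$, and both $\binom nk$ and $\omega_k$ increase for $k\le h$. If $r\ge h$, then either $r\le h+1$ or $k\ge r$. In both cases $\binom nk\le2\binom nr$ and $\omega_k\le2^{r(n-r)+1}\le4\omega_r$. This proves (5).

*The path.* Given the sequence, choose independent bridges between consecutive sets. Choose also independent states $Z_i\in\Omega_{S_i}$ with uniform admissible rows. The path enters $\Omega_{S_i}$ at $\mathcal U$ or at the end of a bridge, and follows the segment to $Z_i$. If $i<\ell$, it then follows the segment to the next bridge and crosses it. Its end $\mathcal Z=Z_\ell$ is independent of $\mathcal U$, and its length is $O(n^3)$.

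By (5), applied to both ends, a specified bridge between sets of sizes $q$ and $q+1$ is used at a specified stage with probability
$$\lesssim\frac{\min(\omega_q,\omega_{q+1})}{N(2^q-1)^{n-q-1}}\lesssim\frac{2^{\min(q,n-q)}}N.$$
For the last step, use $\omega_q$ when $q\le n/2$ and $\omega_{q+1}$ otherwise. Each value of $\mathcal U$ has probability $1/N$. Given all other choices, each value of $Z_i$ has probability at most $2/\omega_r$, where $r=|S_i|$. Combining these bounds with the count of segments gives, for each $r$-set $S$ and each $X\in\Omega_S$,
$$\mathbb P(\text{a segment in }\Omega_S\text{ visits }X)\lesssim2^{\min(r,n-r)}/N.\tag{6}$$

Finally we sum (6) over the source sets $S$ of $X$. If $r\le\sqrt n+1$, there are at most $n^r$ of them, and $n^r2^r\le2^{n/2}$.

If $r>\sqrt n+1$, all randomly chosen rows in these segments have at least two elements. A singleton row $I_u=\{s\}$ inherited from $\mathcal U$ has $s<u$, because $S_0$ is the least source set. The only other possible singleton rows are the row being corrected and the special row of a bridge. Hence $S$ differs from the least source set of $X$ in at most two blocks, and only polynomially many $S$ contribute.

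In both cases $X$ is visited with probability $\lesssim2^{n/2}/N$, as required. ∎

**Summary and conclusions.** The table compares the two sets of moves.

| | Original moves | Reinsertions |
|---|---|---|
| Diameter | between $n-1$ and $8n-12$ | exactly $n-1$ |
| Monotone paths between all nested states | no, for $n\ge6$ | yes, of length at most $n-1$ |
| Mixing time, uniform prior | $2^{n/2+O(\log n)}$ for the best chain | $(1+o(1))\,n\log n$ for the Gibbs sampler |

Bottlenecks therefore exist under the original moves even though all distances are short, and reinsertions remove them for every moderate prior. The mixing results are asymptotic and concern priors. They do not bound the mixing time for a general posterior, nor do they explain the experiments of [5] on small graphs. Finding conditions on the data under which the posterior can be sampled rapidly by reinsertions remains open.
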